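# A Class of Monotone Parametric Problems and a Tight Complexity Bound for Radzik's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Zhang proved that Radzik's Newton-type algorithm solves a linear fractional combinatorial optimization problem with $p$ binary variables in $O(p^2\log p)$ iterations. In this paper, we first lower this bound and remove the assumption of linearity. The weights may be arbitrary continuous functions of the parameter, provided that the total weight of each feasible solution is non-increasing. An iteration consists of one linear optimization and the exact solution of one scalar equation. If the weight functions span a linear space of dimension at most $d$, the algorithm stops after $O(dp\log p)$ iterations. This gives $O(p\log p)$ in the linear fractional case and $O(p^2\log p)$ for every monotone problem. We then prove that the worst-case number of iterations of this algorithm is $\Theta(dp\log p)$ for all $2\le d\le p$. If each total weight is only required to change sign once, the number of iterations can be superpolynomial.

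**Key words:** discrete Newton method, inverse problem, linear fractional combinatorial optimization, nonlinear parametric optimization, strongly polynomial bound

## 1. Introduction

Since the work of Dinkelbach [6], a standard way to maximize a ratio has been to compute the root of a parametric value function. One solves a linear problem at the current parameter, moves the parameter to the point where the solution just found has value zero, and repeats. For *linear fractional combinatorial optimization* (LFCO) with $p$ binary variables, Radzik [13, 14] showed that this Newton-type method needs $O(p^2\log^2p)$ iterations. Wang, Yang and Zhang [18] reduced the estimate to $O(p^2\log p)$ and applied it to inverse dominant problems under weighted $l_\infty$ norm. Later, Dadush, Koh, Natura and Végh [4] obtained $O(p\log p)$ for a modified method with look-ahead steps. These estimates use the affine dependence of the weights on the parameter, together with a lemma of Goemans on geometrically decreasing subset sums.

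In many problems the dependence is not affine. This happens in inverse optimization as soon as the cost of changing a weight is nonlinear, and it also happens when an Orlicz norm is minimized. The Newton step still makes sense in such problems, but less is known about its speed. Schlöter, Skutella and Tran [17] and Kamiyama [11] obtained strongly polynomial bounds for the quickest transshipment problem by using lengthened steps, convexity and the structure of flows. Bérczi, Mendoza-Cadena and Varga [3] gave a pseudo-polynomial bound for a Newton-type method for weighted $l_\infty$ inverse problems with bound restrictions. Megiddo's parametric search [12] is another approach, but it restricts the operations that the algorithm for the linear problem may perform.

In this paper we assume only that the weights are continuous and that the total weight of each feasible solution is non-increasing in the parameter. We prove that the plain Newton-type method takes $O(dp\log p)$ iterations, where $d\le p$ is the dimension of the space spanned by the weight functions. The bound counts iterations, each of which includes the exact solution of one scalar equation.

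This improves the theorem of [18] in two ways. For LFCO we have $d\le2$, so a factor $p$ is saved, and the order obtained in [4] is reached without changing the algorithm. More importantly, the estimate $O(p^2\log p)$ holds for all monotone problems, with no convexity, smoothness or degree assumption. To our knowledge, no bound polynomial in $p$ was known for the method in this generality. We also prove that the estimate $O(dp\log p)$ is tight for this method whenever $2\le d\le p$.

Section 2 presents the model and the algorithm. Section 3 proves the upper bound, and Section 4 proves the lower bounds. We write $uv$ for the inner product of two vectors, $v(Z)$ for $\sum_{e\in Z}v(e)$, and $\log$ for the logarithm to base 2. All constants in asymptotic notation are absolute.

## 2. A General Model for Monotone Parametric Problems and the Solution Procedure

Let $p\ge2$, let $\mathcal X\subseteq\{0,1\}^p$ be non-empty, and let $c:[0,T]\to\mathbb R^p$ be continuous. Put
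$$h(\delta)=\max\{c(\delta)x\mid x\in\mathcal X\},$$
and assume that $h(T)\le0$.

**DEFINITION 2.1.** The instance $(\mathcal X,c)$ is *monotone* if $c(\delta)x$ is non-increasing in $\delta$ for each $x\in\mathcal X$. Its *rank* is the dimension of the linear span of $\{c(\delta)\mid0\le\delta\le T\}$.

The rank is also the dimension of the space spanned by the $p$ component functions of $c$. These components need not be monotone themselves. For a monotone instance we consider the following problem.

**(MP)** Find the least $\delta^*\in[0,T]$ such that $h(\delta^*)\le0$.

Let $\rho(x)=\min\{\delta\in[0,T]\mid c(\delta)x\le0\}$. Then $\delta^*=\max_{x\in\mathcal X}\rho(x)$, so (MP) maximizes an implicitly defined objective over $\mathcal X$. We give three examples. In the last two, a constant term is represented by an extra coordinate that equals 1 in all feasible vectors.

(1) *LFCO.* The problem is to maximize $ax/bx$ over $\mathcal X$, where $bx>0$ for all $x\in\mathcal X$ and $ax>0$ for some $x\in\mathcal X$. Take $c(\delta)=a-\delta b$ and $T$ large. Then $\rho(x)=\max\{0,ax/bx\}$, and the rank is at most 2.

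(2) *Orlicz norms.* Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\Phi(0)=0$, and let $w>0$. The norm of a non-empty set $F$ is the least $\beta>0$ with $\sum_{e\in F}\Phi(w(e)/\beta)\le1$. Its reciprocal is the root of $1-\sum_{e\in F}\Phi(\delta w(e))$. Hence finding a set of minimum norm in a given family is an instance of (MP).

(3) *Inverse dominant problems with nonlinear costs.* As in [18], we are given a set $E$ of $n$ elements, weights $w$, bounds $0\le b\le w$, a set $S\subseteq E$, a family $\mathcal F$ of subsets and a level $\gamma$. We seek $\bar w$ with $|\bar w(e)-w(e)|\le b(e)$ for all $e$, such that $\bar w(F\setminus S)-\bar w(F\cap S)\le\gamma$ for some $F\in\mathcal F$. The cost to be minimized is $\max_eP_e(|\bar w(e)-w(e)|)$, where each $P_e$ is continuous and strictly increasing with $P_e(0)=0$. The model of [18] is the case of linear $P_e$.

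A budget $\beta$ allows the weight of $e$ to move by $m_e(\beta)=P_e^{-1}(\min\{\beta,P_e(b(e))\})$. So the optimal cost $\beta^*$ is the least $\beta\ge0$ with $\max_Fg_F(\beta)\ge0$, where
$$g_F(\beta)=\gamma-w(F\setminus S)+w(F\cap S)+\sum_{e\in F}m_e(\beta).$$
Following Phase 1 of [18], apply binary search to the numbers $0$ and $P_e(b(e))$. After $O(\log n)$ linear optimizations we have found that the problem is infeasible, or that $\beta^*=0$, or we have consecutive numbers $\beta'<\beta''$ with
$$\max_Fg_F(\beta')<0\le\max_Fg_F(\beta'').$$
On $[\beta',\beta'']$ each $g_F$ is strictly increasing or is a negative constant. Thus $\beta^*$ is the only root of $\max_Fg_F$ there. The substitution $\delta=\beta''-\beta$ gives an instance of (MP) with $p=n+1$. Its rank is at most 2 if the $P_e$ are linear.

We now state the algorithm. We allow the linear problem to be solved within a factor $\alpha\in(0,1]$, and call the algorithm *exact* if $\alpha=1$.

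**Algorithm:**

*Step 0.* Set $\delta_1=0$ and $i=1$.

*Step 1.* If $h(\delta_i)\le0$, stop. Otherwise find $x_i\in\mathcal X$ with $c(\delta_i)x_i\ge\alpha h(\delta_i)$.

*Step 2.* Set $\delta_{i+1}=\rho(x_i)$, increase $i$ by one, and return to Step 1.

For LFCO, the exact algorithm is Radzik's algorithm.

To check validity, note that $c(\delta_i)x_i>0$. Monotonicity and continuity give $\delta_i<\delta_{i+1}\le\delta^*$ and $c(\delta_{i+1})x_i=0$. Hence no vector is chosen twice, and Step 2 is executed a finite number $N$ of times. We call $N$ the number of iterations. At termination $h(\delta_{N+1})\le0$ and $\delta_{N+1}\le\delta^*$. So $\delta_{N+1}=\delta^*$, whatever the value of $\alpha$.

For $1\le i\le N+1$ and $1\le j\le N$, put
$$h_i=h(\delta_i),\qquad A_{ij}=c(\delta_i)x_j .$$
The following properties are immediate:

(a) $h_1\ge h_2\ge\dots\ge h_N>0$, and $A_{ij}$ is non-increasing in $i$;

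(b) $A_{ij}\le h_i$ and $A_{jj}\ge\alpha h_j$;

(c) $A_{j+1,j}=0$;

(d) $A_{ij}>0$ for $i\le j$, and $A_{ij}\le0$ for $i>j$.

## 3. An Improved Bound for the Newton Type Method

The estimate to be improved is the following.

**THEOREM 3.1** ([18]). *On an LFCO problem, the exact algorithm performs $O(p^2\log p)$ iterations.*

Its proof uses Radzik's inequality $h_{i+1}/h_i+bx_{i+1}/bx_i\le1$, which depends on the slopes being constant. We argue instead with the matrix $A$, by means of two lemmas.

The first lemma plays the role of Goemans' lemma (see [14, 18]), but the linear function may now change from one term to the next. Its proof uses a determinant-increasing exchange, as in the construction of barycentric spanners [1].

**LEMMA 3.1.** *Let $y_1,\dots,y_q\in\{0,1\}^p$ be non-zero, and let $u_1,\dots,u_q\in\mathbb R^p$ satisfy*
$$|u_ky_k|>p^2|u_ky_l|\qquad\text{for all }k<l.$$
*Then $q\le3p/2$.*

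*Proof.* For a 0–1 matrix $Y$ with $p$ rows and linearly independent columns, let $g(Y)$ be the greatest common divisor of its maximal minors. By Hadamard's inequality,
$$1\le g(Y)\le p^{p/2}. \tag{1}$$
Scan the vectors in the order $y_q,\dots,y_1$. We maintain a matrix $Y$ whose columns are scanned vectors and form a basis of the span of all scanned vectors. Initially $Y=(y_q)$.

If $y_k$ is outside the column space of $Y$, append it. Expansion along the new column shows that each new maximal minor is an integer combination of the old ones. So $g(Y)$ does not decrease. At most $p$ vectors, including $y_q$, are treated in this way.

Otherwise $y_k=\sum_l\lambda_ly_l$, where the sum runs over the at most $p$ columns of $Y$. If all $|\lambda_l|\le p$, then $|u_ky_k|\le p^2\max_{l>k}|u_ky_l|$, contrary to the hypothesis. Choose $l$ with $|\lambda_l|>p$ and replace the column $y_l$ by $y_k$. All maximal minors are multiplied by $\lambda_l$, so $g(Y)$ grows by a factor greater than $p$. By (1), this happens at most $p/2$ times. □

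The second lemma is an $l_1$ form of the volume argument used for linear bandits and the eluder dimension [5, 15].

**LEMMA 3.2.** *Let $M$ be a real $n\times n$ matrix of rank at most $d$, and let $R,\kappa>0$. Suppose that all entries satisfy $|M_{ij}|\le R$, and that for each $j$,*
$$M_{jj}\ge1,\qquad\sum_{i<j}|M_{ij}|\le\kappa .$$
*Then*
$$\Big(1+\frac1{2\kappa}\Big)^n\le\Big(1+\frac{ndR}{\kappa}\Big)^d. \tag{2}$$

*Proof.* The right-hand side increases with $d$, so we may assume that the rank equals $d$. Choose $d$ columns that span a parallelepiped of maximum volume. By Cramer's rule, column $j$ is a combination of them with a coefficient vector $v_j\in[-1,1]^d$. Let $u_i\in[-R,R]^d$ be the $i$th row of the chosen columns. Then $M_{ij}=u_iv_j$.

Define convex bodies by
$$Z_1=[0,\kappa/d]^d,\qquad Z_{j+1}=\{z+\tau u_j\mid z\in Z_j,\ 0\le\tau\le1\}.$$
On $Z_j$, the values of the function $z\mapsto zv_j$ lie in an interval of length at most $\kappa+\sum_{i<j}|M_{ij}|\le2\kappa$. Since $u_jv_j\ge1$, every chord of $Z_j$ parallel to $u_j$ has length at most $2\kappa\|u_j\|$. Passing to $Z_{j+1}$ lengthens each such chord by $\|u_j\|$. By Fubini's theorem,
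$$\operatorname{vol}Z_{j+1}\ge\Big(1+\frac1{2\kappa}\Big)\operatorname{vol}Z_j .$$
Finally, $\operatorname{vol}Z_1=(\kappa/d)^d$, and $Z_{n+1}$ lies in a cube of side $\kappa/d+nR$. This gives (2). □

Now fix a run of the algorithm on a monotone instance of rank at most $d$, where $1\le d\le p$. Call an interval $\{s,\dots,t\}\subseteq\{1,\dots,N\}$ *balanced* if
$$A_{tj}\ge-p^2h_t\qquad\text{for all }s\le j\le t. \tag{3}$$
This says that at iteration $t$, no solution from the interval has become very negative in comparison with $h_t$. An interval with one element is balanced by (d).

Partition $\{1,\dots,N\}$ into *blocks* by repeatedly taking the longest balanced interval that starts at the first index not yet covered. We first count the blocks.

**THEOREM 3.2.** *There are at most $3p/2+1$ blocks.*

*Proof.* Let the blocks be $W_1,\dots,W_{q+1}$. For $k\le q$, let $t_k$ be the first index of $W_{k+1}$. The interval $W_k\cup\{t_k\}$ is not balanced, and $A_{t_kt_k}>0$. Hence some $j_k\in W_k$ satisfies
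$$A_{t_kj_k}<-p^2h_{t_k}.$$
For $k<l\le q$ we have $j_l\ge t_k$, so (b) and (d) give $0<A_{t_kj_l}\le h_{t_k}$. Therefore Lemma 3.1 applies to the non-zero vectors $y_k=x_{j_k}$, with $u_k=c(\delta_{t_k})$. □

We next estimate the length of a block.

**THEOREM 3.3.** *A balanced interval has at most $2d+120\,\alpha^{-1}d\ln(2p/\alpha)$ elements.*

*Proof.* Let the interval be $W=\{s,\dots,t\}$. Scale $c$ so that $h_t=1$. By (a), (b) and (3),
$$h_i\ge1\quad\text{and}\quad-p^2\le A_{ij}\le h_i\qquad(i,j\in W). \tag{4}$$
Put $Q=16d^3p^2/\alpha^2$. We count separately the indices with $h_j\ge Q$ and those with $h_j<Q$.

First, suppose that $W$ contains $2d$ indices with $h_j\ge Q$. On these indices define
$$M_{ij}=\frac{A_{ji}}{\alpha h_j}.$$
This matrix has rank at most $d$, and $M_{jj}\ge1$ by (b). By (4), $|M_{ij}|\le1/\alpha$. For $i<j$, (d) and (4) give
$$|M_{ij}|\le\frac{p^2}{\alpha Q}=\frac{\alpha}{16d^3}.$$
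So Lemma 3.2 applies with $n=2d$, $R=1/\alpha$ and $\kappa=\alpha/(8d^2)$. It yields
$$\Big(1+\frac1{2\kappa}\Big)^2\le1+\frac{2d^2}{\alpha\kappa}=1+\frac1{4\kappa^2},$$
which is false. Hence at most $2d-1$ indices in $W$ have $h_j\ge Q$.

Second, let $n$ be the number of indices $j\in W\setminus\{t\}$ with $h_j<Q$. We may assume that $n\ge1$. On these indices define
$$M_{ij}=\frac{h_j}{\alpha h_i^2}\,(A_{ij}-A_{i+1,j}).$$
Since $A_{ij}-A_{i+1,j}=(c(\delta_i)-c(\delta_{i+1}))x_j$, this matrix also has rank at most $d$. By (b) and (c), $M_{jj}\ge1$. By (a), (4) and $p^2\le Q$, we have $0\le M_{ij}\le2Q^2/\alpha$.

Fix $j$. The intervals $[A_{i+1,j},A_{ij}]$ with $i<j$ lie in $(0,\infty)$ and have disjoint interiors. Every point $z$ of the $i$th interval satisfies $\max\{z,h_j\}\le h_i$. Therefore
$$\sum_{i<j}\frac{A_{ij}-A_{i+1,j}}{h_i^2}\le\int_0^\infty\frac{\mathrm dz}{\max\{z,h_j\}^2}=\frac2{h_j}.$$
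So Lemma 3.2 applies with $\kappa=2/\alpha$ and $R=2Q^2/\alpha$, and gives
$$(1+\alpha/4)^n\le(1+ndQ^2)^d .$$
Write $\nu=n/d$. We have $\ln(1+\alpha/4)\ge\alpha/5$ and $1+\nu d^2Q^2\le(1+\alpha\nu/10)(10d^2Q^2/\alpha)$. Taking logarithms,
$$\frac{\alpha\nu}5\le\frac{\alpha\nu}{10}+\ln\frac{10d^2Q^2}{\alpha}.$$
Finally, $10d^2Q^2/\alpha=2560\,d^8p^4/\alpha^5\le(2p/\alpha)^{12}$. Hence $n\le120\,\alpha^{-1}d\ln(2p/\alpha)$. Adding the two counts and the index $t$ completes the proof. □

Multiplying the bounds of Theorems 3.2 and 3.3, we obtain the main estimate.

**THEOREM 3.4.** *On a monotone instance with $p$ binary variables and rank at most $d$, where $1\le d\le p$, the algorithm finds $\delta^*$ in*
$$O\big(\alpha^{-1}dp\log(p/\alpha)\big)$$
*iterations. In particular, the exact algorithm needs $O(dp\log p)$ iterations.*

**COROLLARY 3.1.** *The number of iterations of the exact algorithm is*

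(i) *$O(p\log p)$ for LFCO;*

(ii) *$O(kp\log p)$ for monotone instances whose weights are polynomials of degree at most $k$, where $k\ge1$;*

(iii) *$O(p^2\log p)$ for all monotone instances.*

*Proof.* The rank is at most $2$, $\min\{k+1,p\}$ and $p$, respectively. □

By Example (3), the inverse dominant problem with continuous, strictly increasing costs can therefore be solved with $O(n^2\log n)$ linear optimizations and scalar equations. Under weighted $l_\infty$ norm, $O(n\log n)$ suffice.

## 4. Tightness of the Bound

In this section the algorithm is exact. We need two combinatorial tools, and we prove both in the form required.

The first is a long geometric sequence of subset sums. Goldmann showed that such sequences exist, and hence that Goemans' lemma is tight, using Håstad's Fourier construction [10] (see [9, 14]). The proof below uses the same idea and controls the ratios from both sides.

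**LEMMA 4.1.** *For integers $n\ge4$ and $s\ge2$, there are $w\in\mathbb R^n$ and $y_1,\dots,y_K\in\{0,1\}^n$, with $K\ge n\log n/(24s)$, such that all $wy_k$ are positive and*
$$2^{s-1}<\frac{wy_k}{wy_{k+1}}<2^{s+1}\qquad(1\le k<K).$$

*Proof.* Choose $m\ge1$ with $2^{m+1}\le n<2^{m+2}$. For $S\subseteq\{1,\dots,m\}$, let $\chi_S$ be the vector with components $\chi_S(\xi)=\prod_{e\in S}\xi_e$, indexed by $\xi\in\{-1,1\}^m$. These vectors are orthogonal.

List the subsets as $S_0=\emptyset,S_1,\dots$ in order of non-decreasing size, and put $\sigma_i=|S_0|+\dots+|S_i|$. The $\sigma_i$ increase strictly from $0$ to $m2^{m-1}$. Choose $w^0$ with $w^0\chi_{S_i}=2^{\sigma_i}$ for all $i$.

For $1\le k\le m2^{m-1}$, take $i$ with $\sigma_{i-1}<k\le\sigma_i$, and take $R\subset S_i$ with $|R|=\sigma_i-k$. Let
$$z_k=2^{-|R|}\sum_{R'\subseteq R}\chi_{S_i\setminus R'}.$$
Then $z_k(\xi)=\chi_{S_i}(\xi)\prod_{e\in R}\frac{1+\xi_e}2\in\{-1,0,1\}$. The proper subsets of $S_i$ precede $S_i$, and $\sum_{j<i}2^{\sigma_j}<2^{\sigma_i}$. Hence
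$$2^k\le w^0z_k<2^{k+1}.$$

Replace $z_k$ by the pair of its positive and negative parts, put $w=(w^0,-w^0)$, and pad with zeros to dimension $n$. Keep every $s$th vector, in decreasing order of $k$ and starting from the largest. The lemma follows because $m2^{m-1}\ge n\log n/24$. □

We call the data of Lemma 4.1 an *$(n,s)$-chain*, and the numbers $wy_k$ its *values*.

The second tool is a family of induced matchings in a hypergraph, of the type introduced by Ruzsa and Szemerédi [16]. Its proof combines the use of squared Euclidean length, as in [2, 7], with concatenation of codes [8].

**LEMMA 4.2.** *Let $r=312$ and $C_0=2050r$. For each integer $L\ge1$, there are a set $V$ with $|V|\le C_0L$ and families $\mathcal M_0,\dots,\mathcal M_{L^2-1}$ with the following properties. Each family consists of $L$ pairwise disjoint $r$-element subsets of $V$. No member of one family is contained in the union of another family.*

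*Proof.* By a *$(K,q,a,L)$-code* we mean $K$ words of length $aL$ over $q$ letters, with the following additional structure. For each word, the positions are partitioned into $L$ sets of size $a$, called its *tests*. On each of its tests, the word differs somewhere from every other word.

From a $(K,q,a,L)$-code we obtain further codes in three ways.

(i) Repeating each word $t$ times gives a $(K,q,a,tL)$-code.

(ii) Taking all juxtapositions of $s$ words gives a $(K^s,q,sa,L)$-code. The $l$th test is the union of the $l$th tests of the $s$ words.

(iii) Replacing the letters by the words of a $(q,2,a',L')$-code gives a $(K,2,aa',LL')$-code. For each old test and each $l\le L'$, a new test is the union of the $l$th tests of the words substituted at the positions of the old test.

Let $D\ge2$. We use two basic codes.

The first has positions $\theta\in\{0,1\}^D$ and words indexed by $k=1,\dots,D$. Word $k$ has the letter $\theta_k$ at position $\theta$. Its tests are the pairs of positions that differ only in coordinate $k$. On such a pair, word $k$ has two different letters and every other word has two equal letters. This is a $(D,2,2,2^{D-1})$-code, and (ii) turns it into a $(D^3,2,6,2^{D-1})$-code.

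For the second, put $q=D^3$. The positions are the pairs $(\theta,\varepsilon)\in\mathbb Z_q^{D+1}\times\{0,1\}$, and the words are indexed by $k\in\{0,\dots,D-1\}^D$. Word $k$ has the letter $\theta\cdot(k,\|k\|^2)\bmod q$ at position $(\theta,\varepsilon)$. Its tests are the pairs
$$\{(\theta,0),\ (\theta+(-2k,1),1)\}.$$
On such a pair, the second letter of word $k'$ minus the first is $\|k'-k\|^2-\|k\|^2$ modulo $q$. Since $0<\|k'-k\|^2<q$ for $k'\ne k$, this is a $(D^D,D^3,2,D^{3D+3})$-code.

Combine the two codes by (iii), and then apply (ii) with $s=26$. We get a $(D^{26D},2,r,L_D)$-code, where $L_D=2^{D-1}D^{3D+3}$.

Given $L$, take the least $D\ge2$ with $L<L_{D+1}$. Then $L_D\le\max\{L,1024\}$, and
$$L<2^D(D+1)^{3D+6}\le D^{13D}.$$
So the code has at least $L^2$ words. By (i), we may make the number of tests per word lie between $L$ and $1025L$.

Let $V$ be the set of pairs (position, letter), so that $|V|\le C_0L$. For each of $L^2$ words, take $L$ of its tests. Turn each test into a subset of $V$ by attaching to its positions the letters of that word. These families have the stated properties. □

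**THEOREM 4.1.** *For all $2\le d\le p$, there is a monotone instance with $p$ binary variables, rank at most $d$ and piecewise linear $c$, on which the exact algorithm performs $\Omega(dp\log p)$ iterations. Each $x_i$ is the unique maximizer in its iteration. For $d=2$ the instance can be chosen to be an LFCO problem. For $d=p$ it can be chosen so that every component of $c$ is non-increasing.*

*Proof.* We may assume that $p$ is large, since an instance with one iteration suffices for bounded $p$. Coordinates not used below are set to zero.

*Case 1: $d<16C_0$.* It suffices to construct an LFCO problem with $\Omega(p\log p)$ iterations. Take a $(\lfloor p/2\rfloor,2)$-chain $(w',y'_k)$ with values $\lambda_k$, and a $(\lfloor p/2\rfloor,5)$-chain $(w,y_k)$ with values $G_k$. Truncate them to a common length $K=\Omega(p\log p)$.

Put $H_k=G_k/\lambda_k$ and $H_0=2H_1$, so that $H_k\le H_{k-1}/2$. Let $\mathcal X$ consist of the vectors $x_k=(y'_k,y_k)$. Let $c(\delta)=((H_0-\delta)w',-w)$ on $[0,H_0]$. Then
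$$c(\delta)x_k=\lambda_k(H_0-H_k-\delta).$$
At $\delta=H_0-H_{k-1}$, the earlier vectors have non-positive values, and $x_k$ has value at least $\lambda_kH_{k-1}/2$. Every later $x_j$ has value less than $\lambda_jH_{k-1}<\lambda_kH_{k-1}/2$. Since $\rho(x_k)=H_0-H_k$, the algorithm chooses $x_1,\dots,x_K$ in turn.

*Case 2: $d\ge16C_0$.* We construct $K=\Omega(p\log p)$ rounds of $L=\lfloor d/(16C_0)\rfloor$ iterations each.

Take $V$ and the families $\mathcal M_\nu$ from Lemma 4.2, and put $V'=V\times\{0,1\}$. Then $|V'|\le d/8$. Let $n=\lfloor4p/d\rfloor\ge4$. Take an $(n,2)$-chain $(w',y'_\sigma)$ of length $J$, and a $(\lfloor p/2\rfloor,16)$-chain $(w,y_k)$ of length $K'$ with values $G_k$.

Let $K=\min\{K',JL^2\}$. We have $dn\ge p$, and $d\log n\ge\log p$ because $n^d\ge dn$. Hence $JL^2=\Omega(d^2n\log n)=\Omega(p\log p)$, and so $K=\Omega(p\log p)$.

For $1\le k\le K$, write $k-1=(\sigma(k)-1)L^2+\nu(k)$ with $0\le\nu(k)<L^2$. Put $\lambda_k=w'y'_{\sigma(k)}$. Let $Z_{(k,1)},\dots,Z_{(k,L)}\subseteq V'$ be the members of $\mathcal M_{\nu(k)}$, placed in the copy $V\times\{k\bmod2\}$. We order the pairs $(k,l)$ lexicographically and identify them with $1,\dots,N$, where $N=KL$.

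Define
$$H_{k+2}=G_k/\lambda_k\quad(1\le k\le K),\qquad H_2=8rH_3,\qquad H_1=8rH_2 .$$
Since $G_k/G_{k+1}>2^{15}>64r$ and $\lambda_k/\lambda_{k+1}<8$, we have
$$H_{k+1}\le H_k/(8r)\qquad(1\le k\le K+1). \tag{5}$$

We now define the feasible set. Use one group of $n$ coordinates for each $e\in V'$, and a last group of $\lfloor p/2\rfloor$ coordinates. This makes at most $p$ coordinates. For $j=(k,l)$, the vector $x_j$ equals $y'_{\sigma(k)}$ on the groups with $e\in Z_j$, equals $y_k$ on the last group, and is zero elsewhere. Let $\mathcal X=\{x_1,\dots,x_N\}$.

For $v\in\mathbb R^{V'}$, let $C(v)$ be the vector that equals $v(e)w'$ on the group of $e$ and $-rw$ on the last group. All these vectors lie in a space of dimension at most $|V'|+1\le d$, and
$$C(v)x_j=\lambda_k\big(v(Z_j)-rH_{k+2}\big)\qquad\text{for }j=(k,l). \tag{6}$$

Next we define the weights. For $j=(k,l)$ put
$$U_j=\Big(1-\frac{l-1}{8rL}\Big)H_k,\qquad B_j=H_{k+2}.$$
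For $1\le i\le N+1$ and $e\in V'$, let
$$v_i(e)=\max\Big(\{0\}\cup\{U_j\mid j\ge i,\ e\in Z_j\}\cup\{B_j\mid j\ge i-1,\ e\in Z_j\}\Big). \tag{7}$$
Set $c(i-1)=C(v_i)$ and interpolate linearly on $[0,N]$. We have $v_1\ge v_2\ge\cdots$, so the instance is monotone by (6).

Fix $i=(k,l)$. We claim that
$$v_i(e)=U_j\ \text{ if }e\in Z_j,\ j=(k,l'),\ l'\ge l;\qquad v_i(e)\le H_{k+1}\ \text{ for all other }e, \tag{8}$$
and that
$$v_{i+1}(e)=H_{k+2}\qquad\text{for }e\in Z_i. \tag{9}$$
For (8), note that the sets of round $k$ are disjoint and their numbers $U_j$ exceed $H_{k+1}$. All other numbers occurring in (7) are at most $H_{k+1}$. For (9), note that round $k+1$ uses the other copy of $V$. So an element of $Z_i$ does not occur again before round $k+2$, and from that round on all $U_j$ and $B_j$ are at most $H_{k+2}=B_i$.

By (6) and (9),
$$c(i)x_i=0. \tag{10}$$
As this holds for every $i$, monotonicity gives $h(N)\le0$. By (5), (6) and (8),
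$$c(i-1)x_i=r\lambda_k(U_i-H_{k+2})>(r-\tfrac14)\lambda_kH_k. \tag{11}$$

We show that every other $x_j$, with $j=(k',l')$, has a smaller value at $\delta=i-1$.

- If $j<i$, its value is non-positive by (10) and monotonicity.
- If $k'=k$ and $l'>l$, its value is $r\lambda_k(U_j-H_{k+2})$, and $U_j<U_i$.
- If $k'>k$ and $\sigma(k')=\sigma(k)$, then $\nu(k')\ne\nu(k)$. By Lemma 4.2, some element of $Z_j$ lies in no set of round $k$. By (8) and (5), the value is at most $\lambda_k((r-1)H_k+H_{k+1})\le(r-\tfrac78)\lambda_kH_k$.
- If $\sigma(k')>\sigma(k)$, then $\lambda_{k'}<\lambda_k/2$, and the value is at most $r\lambda_kH_k/2$.

Thus $x_i$ is the unique maximizer at $\delta=i-1$. Its value is affine on $[i-1,i]$, so (10), (11) and monotonicity give $\rho(x_i)=i$. The algorithm therefore performs $N=KL=\Omega(dp\log p)$ iterations.

Finally, let $d=p$. Then $L^2=\Omega(p^2)$, so $J=1$ already gives $K=\Omega(p\log p)$. We may therefore use one coordinate for each $e\in V'$, with $w'=y'_1=1$. The components of $c$ are then constants or the interpolated sequences $v_i(e)$, and all of them are non-increasing. □

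The algorithm remains valid if each function $c(\delta)x$ merely changes sign once, from positive to negative. Our last theorem shows that Theorem 3.4 does not extend to this weaker hypothesis.

**THEOREM 4.2.** *For each $m\ge1$ there is an instance with $p=O(m^5)$ and piecewise linear $c$, on which the exact algorithm performs $2^m$ iterations, although each function $c(\delta)x$ with $x\in\mathcal X$ is positive before its only root and negative after it.*

*Proof.* Take a prime $q$ with $60m^2\le q\le120m^2$. The coordinates are $m$ copies of $\mathbb F_q^2$ and one further coordinate, with unit vector $e_0$. For a binary string $\pi$ of length $k$, where $1\le k\le m$, let $z_\pi$ be the characteristic vector of the graph of $t\mapsto\sum_{b=1}^k\pi_bt^{b-1}$ in the $k$th copy.

Identify $j\in\{0,\dots,2^m-1\}$ with its $m$-digit binary string, most significant digit first. Let $\mathcal X$ consist of the vectors $x^j=e_0+\sum_\pi z_\pi$, where $\pi$ runs over the non-empty prefixes of $j$. Distinct polynomials of degree less than $m$ agree at fewer than $m$ points. So $z_\pi x^j/q$ equals 1 if $\pi$ is a prefix of $j$, and lies in $[0,m/q]$ otherwise.

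Let $P_i$ be the set of strings $\pi0$ such that $\pi1$ is a prefix of $i$, where $\pi$ may be empty. Exactly one prefix of $j$ lies in $P_i$ if $j<i$, and none does otherwise. Put
$$c(i)=e_0+\frac1q\Big(z_i-2\sum_{\pi\in P_i}z_\pi\Big)\quad(0\le i<2^m),\qquad c(2^m)=-e_0,$$
and interpolate linearly. For $0\le\tau\le1$, the value $c(i+\tau)x^j$ differs by at most $(2m+1)m/q\le1/20$ from
$$-1\ \ (j<i),\qquad2-3\tau\ \ (j=i),\qquad1+\tau\ \ (j=i+1),\qquad1\ \ (j>i+1).$$
Hence $c(\delta)x^i$ has exactly one root, which lies in $(i+\frac12,i+1)$, and it has the required signs. If $i+1<2^m$, the unique maximizer at this root is $x^{i+1}$. The unique maximizer at $0$ is $x^0$. So the algorithm chooses all $2^m$ vectors. □

## 5. Conclusion

We have studied Radzik's algorithm on parametric 0–1 problems in which the weights are continuous and the total weight of each feasible solution is non-increasing. By Theorems 3.4 and 4.1, the worst-case number of iterations of the exact algorithm on instances of rank at most $d$ is $\Theta(dp\log p)$, for all $2\le d\le p$. The order $p^2\log p$ found in [18] is thus the exact order for arbitrary monotone instances, while the exact order for linear fractional problems is $p\log p$.

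Our lower bounds concern this algorithm only, and for large $d$ they use piecewise linear weights. We do not know whether the factor $k$ in Corollary 3.1(ii) is needed for polynomial weights, or whether the dependence on $\alpha$ in Theorem 3.4 is best possible.

## References

1. Awerbuch, B. and Kleinberg, R. (2008), Online linear optimization and adaptive routing, *Journal of Computer and System Sciences*, 74, 97–114.
2. Behrend, F. A. (1946), On sets of integers which contain no three terms in arithmetical progression, *Proceedings of the National Academy of Sciences USA*, 32, 331–332.
3. Bérczi, K., Mendoza-Cadena, L. M. and Varga, K. (2023), Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives, arXiv:2302.13411.
4. Dadush, D., Koh, Z. K., Natura, B. and Végh, L. A. (2023), An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, *Mathematics of Operations Research*, 48; arXiv:2004.08634.
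5. Dani, V., Hayes, T. P. and Kakade, S. M. (2008), Stochastic linear optimization under bandit feedback, *Proceedings of the 21st Conference on Learning Theory*, 355–366.
6. Dinkelbach, W. (1967), On nonlinear fractional programming, *Management Science*, 13, 492–498.
7. Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A. (2002), Monotonicity testing over general poset domains, *Proceedings of the 34th ACM Symposium on Theory of Computing*, 474–483.
8. Forney, G. D. (1966), *Concatenated Codes*, MIT Press, Cambridge, MA.
9. Goemans, M. X., Gupta, S. and Jaillet, P. (2017), Discrete Newton's algorithm for parametric submodular function minimization, *Integer Programming and Combinatorial Optimization*, Springer, 212–227.
10. Håstad, J. (1994), On the size of weights for threshold gates, *SIAM Journal on Discrete Mathematics*, 7, 484–492.
11. Kamiyama, N. (2026), A simple discrete Newton method for the quickest transshipment problem, arXiv:2611.07369.
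12. Megiddo, N. (1979), Combinatorial optimization with rational objective functions, *Mathematics of Operations Research*, 4, 414–424.
13. Radzik, T. (1993), Parametric flows, weighted means of cuts, and fractional combinatorial optimization, *Complexity in Numerical Optimization*, World Scientific, 351–386.
14. Radzik, T. (1998), Fractional combinatorial optimization, *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 429–478.
15. Russo, D. and Van Roy, B. (2013), Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems*, 26.
16. Ruzsa, I. Z. and Szemerédi, E. (1978), Triple systems with no six points carrying three triangles, *Combinatorics (Keszthely, 1976)*, Vol. II, North-Holland, 939–945.
17. Schlöter, M., Skutella, M. and Tran, K. V. (2022), A faster algorithm for quickest transshipments via an extended discrete Newton method, *Proceedings of the 2022 ACM-SIAM Symposium on Discrete Algorithms*, 90–102.
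18. Wang, Q., Yang, X. and Zhang, J. (2006), A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm, *Journal of Global Optimization*, 34, 551–567.
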